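\documentclass[onecolumn,letterpaper]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\tri}{\triangleq}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{{\cal F}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\noi}{\noindent}

\title{\LARGE\bf On the computational complexity of the nonanticipative rate distortion function of finite Markov sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the complexity of computing the nonanticipative rate distortion function (RDF) of a stationary finite Markov source, when the alphabet and the transition matrix are part of the input. Approximation within an additive error $\epsilon$ is shown to be EXPTIME-complete if $1/\epsilon$ is written in binary, and PSPACE-complete if it is written in unary. Both statements hold for Hamming distortion and strictly positive transition matrices. Hence, without any unproved hypothesis, no deterministic algorithm computes the nonanticipative RDF in time polynomial in the description of the source and the number of correct digits. The proof shows that, near zero rate, the design of the optimal filter can simulate an interactive proof. For alphabets of size $n$ and general distortion functions, an algorithm is given whose running time is $n^{O(\log n/\epsilon)}$ times a polynomial in the input length. An example shows that the order of this exponent is optimal under the Exponential Time Hypothesis.
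\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

The subject of this paper is the computation of the nonanticipative rate distortion function (RDF), that is, the least directed information per unit time with which a source can be reproduced causally at a prescribed fidelity. Charalambous and Stavrou \cite{cs} proposed to design filters from this function. One first finds the optimal reproduction distribution, and then realizes it by a sensor followed by a Bayesian estimator. Their expression for the optimal distribution contains the conditional law of the reproduction given its entire past, which is itself unknown. The method can therefore be applied only as far as this implicit problem can be solved.

The function goes back to Gorbunov and Pinsker \cite{gp}, and the use of distortion rate theory in filtering goes back to Bucy \cite{bucy}. For Gauss--Markov sources with quadratic distortion the problem reduces to a semidefinite program of polynomial size \cite{tkpm,stt}. For finite Markov sources there are backward optimality recursions \cite{ssm}, alternating minimization schemes \cite{tss}, and dynamic programming over a discretized belief space \cite{hcs}, but no polynomial bound on the work needed to reach the optimum. Atay, Chandrasekaran and Kostina \cite{ack} recently found a single-letter formula for a class of controlled systems, and they point out that tractable characterizations are known only in special cases. To our knowledge, no complexity lower bound has been published for the nonanticipative RDF.

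Lower bounds are known for neighboring problems. Finite horizon partially observed Markov decision problems are PSPACE-complete \cite{pt}. The capacity of a general finite-state channel is uncomputable \cite{ep}, which excludes certain finite-letter formulas \cite{agarwal}. Causal transport distances are PSPACE-complete for succinctly described processes, although over a finite horizon they are computable in polynomial time for explicit Markov chains \cite{causal}. These results use actions that drive the state, or a succinct description of the model. Neither is present here. The source is uncontrolled and listed explicitly, the sensor observes it without noise, and the optimization is convex.

Our aim is to show that the problem is nevertheless provably intractable, and to locate its complexity exactly. The input consists of a finite Markov source, a single-letter distortion function on alphabets of size at most $n$, a distortion level, and an accuracy $\epsilon$. We prove the following.\\
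{\bf(1)} With $1/\epsilon$ in binary, approximation of the nonanticipative RDF is EXPTIME-complete, even for Hamming distortion and strictly positive transition matrices;\\
{\bf(2)} With $1/\epsilon$ in unary, it is PSPACE-complete, under the same restrictions;\\
{\bf(3)} No deterministic algorithm runs in time polynomial in the length of the input and $\log(1/\epsilon)$, so the Gaussian semidefinite program has no counterpart for finite Markov sources that can be constructed and solved in polynomial time;\\
{\bf(4)} Time $n^{O(\log n/\epsilon)}$, times a polynomial in the input length, is sufficient. Under the Exponential Time Hypothesis the order of the exponent is optimal for general $\{0,1\}$-valued distortion functions.

\noi{\it Motivation.} The nonanticipative RDF is the standard lower bound for zero-delay coding and for estimation and control over channels \cite{tsm}, and its value is the capacity at which a source is matched to a channel in the sense of \cite{cs}. Results (1)--(3) show that a general efficient solution does not exist, so that structural assumptions on the source are necessary. The lower bounds also apply to the rate-cost function of controlled Markov chains \cite{ack}, of which the nonanticipative RDF is a special case.

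The lower bounds in (1) and (2) rest on two observations.

\noi{\it Filtering near zero rate.} If the rate is small, the posterior law of the source stays close to the prior. The Bayesian filter is then approximately a linear system, driven by martingale differences which the designer of the sensor selects. The information is the energy of these differences, as in the local approximation of \cite{bz}, and the probability of a correct reproduction is linear in the state of the filter.

\noi{\it Filtering as a game.} We construct a source for which each useful reproduction symbol is a sign. If the relevant component of the source has just been drawn, a nearly optimal reproduction of it is nearly unpredictable, and it serves as a public coin. If the component was drawn earlier, the designer may correlate its reproduction with earlier symbols at no cost. A weak coupling in the transition matrix rewards those correlations which follow a given Boolean circuit. The difficulty is that every sign has to be unpredictable from the more distant past, while a computation has to remember its state. We therefore store each bit relative to a random reference sign, which is renewed periodically. The designer then plays the part of the prover in an interactive proof of exponential length.

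The remaining sections are arranged as follows. Section~\ref{formulation} formulates the problem and states the theorems. Section~\ref{computation} derives the algorithms. Section~\ref{source} constructs the source, Section~\ref{converse} bounds the rate of every reproduction of it, and Section~\ref{realization} realizes a reproduction with a smaller rate when the game can be won. Section~\ref{example} gives the example for fixed accuracy.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem Formulation}\label{formulation}

Logarithms are natural, $h(\cdot)$ is the binary entropy, and $\|\cdot\|$ is the Euclidean norm.

\begin{assumption}\label{standing}
All instances satisfy the following conditions.\\
{\bf(A1)} The source $\{X_t\}$ is a stationary irreducible Markov chain on a finite set ${\cal X}$, with rational transition matrix $P$;\\
{\bf(A2)} ${\cal Y}$ is finite, $\rho:{\cal X}\times{\cal Y}\to\{0,1,2,\ldots\}$, and $\min_y\rho(x,y)=0$ for every $x$.
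\end{assumption}

Any rational distortion matrix is brought to the form (A2) by scaling and subtracting row minima. Put $n\tri\max\{|{\cal X}|,|{\cal Y}|,3\}$ and $\rho_{\max}\tri\max\{1,\max\rho\}$. Hamming distortion means ${\cal Y}={\cal X}$ and $\rho(x,y)=1\{x\neq y\}$.

A reproduction distribution is nonanticipative if it has the form $\otimes_{t=1}^TP_{Y_t|Y^{t-1},X^t}$. For a Markov source this is equivalent to the Markov chains
\begin{equation}
(X^t,Y^t)\leftrightarrow X_t\leftrightarrow X_{t+1}^T,\qquad t=1,\ldots,T-1.\label{mc}
\end{equation}
In this case the directed information $I(X^T\to Y^T)$ equals $I(X^T;Y^T)$.

\begin{definition}$(${\bf Nonanticipative RDF}$)$
For $D\geq0$, let $R_T^{na}(D)$ be the minimum of $\frac1TI(X^T;Y^T)$ over nonanticipative reproduction distributions with $\frac1T\sum_{t=1}^T\E\rho(X_t,Y_t)\leq D$. Then $R^{na}(D)\tri\lim_{T\to\infty}R_T^{na}(D)$.
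\end{definition}

\begin{definition}$(${\bf Approximation Problem}$)$
The input consists of the matrices $P$ and $\rho$, rational numbers $D\geq 0$ and $r$, and an integer $1/\epsilon\geq2$. It is promised that either $R^{na}(D)\leq r-\epsilon$ or $R^{na}(D)\geq r+\epsilon$, and one has to decide which. The problem has {\it binary} or {\it unary accuracy} according to the encoding of $1/\epsilon$. The binary length of $(P,\rho,D)$ is denoted by $\ell$.
\end{definition}

The main results are the next three theorems.

\begin{theorem}$(${\bf Algorithms}$)$\label{upper}
Under Assumption~\ref{standing}, $R^{na}(D)$ can be computed within $\epsilon\in(0,1)$\\
{\bf(1)} in time $(n\rho_{\max}/\epsilon)^{O(n^2)}\poly(\ell)$;\\
{\bf(2)} in space $\poly(\ell,1/\epsilon)$;\\
{\bf(3)} in time $n^{O(\log n/\epsilon)}\poly(\ell)$.
\end{theorem}

\begin{theorem}$(${\bf Completeness}$)$\label{main}
Under polynomial time many-one reductions, the approximation problem is EXPTIME-complete with binary accuracy and PSPACE-complete with unary accuracy. Both statements remain true if $\rho$ is the Hamming distortion and all entries of $P$ are positive.
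\end{theorem}

\begin{theorem}$(${\bf Fixed Accuracy}$)$\label{eth}
Suppose the Exponential Time Hypothesis holds. There is an absolute constant $c>0$ such that, for every fixed $\epsilon\in(0,1)$, no deterministic algorithm computes $R^{na}(0)$ within $\epsilon$ in time $n^{c\log n/\epsilon}\poly(\ell)$ on all instances with $\{0,1\}$-valued distortion.
\end{theorem}

\begin{corollary}\label{cor}
Consider Hamming distortion and positive transition matrices.\\
{\bf(1)} There is $c>0$ such that no deterministic algorithm computes $R^{na}(D)$ within $2^{-b}$ in time $O(2^{(\ell+b)^c})$.\\
{\bf(2)} Suppose $R^{na}(D)$ is obtained from a function $F(P,D,x_1,\ldots,x_k)$, with $k=\poly(\ell)$, by minimizing and maximizing alternately over $x_i\in[0,1]$. Suppose also that $F$ can be evaluated within $2^{-b}$ in time $\poly(\ell,b)$ from $\poly(\ell,b)$ digits of the $x_i$. Then PSPACE $=$ EXPTIME.
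\end{corollary}
\begin{IEEEproof}
By the time hierarchy theorem \cite{hs}, some language in EXPTIME cannot be decided in time $O(2^{|x|})$. Its reduction in Theorem~\ref{main} has polynomial length, which gives (1). In (2), restrict each $x_i$ to polynomially many digits. A depth-first evaluation then solves the problem with binary accuracy in polynomial space.
\end{IEEEproof}

\begin{remark}
The alphabets grow with the instance in Theorems~\ref{main} and~\ref{eth}. For a fixed source and distortion function, Theorem~\ref{upper}(1) is polynomial in $1/\epsilon$. Theorem~\ref{eth} is not claimed for Hamming distortion.
\end{remark}

Two standard estimates are used throughout.

\begin{lemma}\label{basic}
{\bf(1)} The limit $R^{na}(D)$ exists, and $R_T^{na}(D)-\frac{\log n}{T}\leq R^{na}(D)\leq R_T^{na}(D)$ for all $T$.\\
{\bf(2)} If two laws of $(X^T,Y^T)$ are within $\delta\leq\frac12$ in total variation, their mutual informations differ by at most $4\delta T\log n+3h(\delta)$.
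\end{lemma}
\begin{IEEEproof}
(1) Write $X_{(j)},Y_{(j)}$ for consecutive blocks. If reproduction distributions are applied to the blocks separately, the total mutual information is at most $\sum_jI(X_{(j)};Y_{(j)})$. So $TR_T^{na}(D)$ is subadditive, which gives the limit and the upper bound. For any reproduction over $k$ blocks of length $T$, the Markov property gives $H(X^{kT})\geq\sum_jH(X_{(j)})-k\log n$, while $H(X^{kT}|Y^{kT})\leq\sum_jH(X_{(j)}|Y_{(j)})$. Each pair $(X_{(j)},Y_{(j)})$ satisfies (\ref{mc}), and $R_T^{na}$ is convex. Hence $R_{kT}^{na}(D)\geq R_T^{na}(D)-\frac{\log n}T$.

(2) On a set of size $a$, the entropies of two laws at distance at most $\delta$ differ by at most $\delta\log a+h(\delta)$ \cite{zhang}. Apply this to $X^T$, $Y^T$ and the pair.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Computation of Nonanticipative RDF}\label{computation}

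This section proves Theorem~\ref{upper}. The recursions are of the type used in \cite{ssm,tss,hcs}, and the convergence argument is that of Arimoto and Blahut \cite{arimoto,blahut}. What is needed here is a bound on their time and space. It is enough to obtain an error $O(\epsilon)$. By Lemma~\ref{basic} we may compute $R_T^{na}(D)$ with $T=\lceil\log n/\epsilon\rceil$. For $s\geq0$ define
\[
J(s)\tri\frac1T\min\Big\{I(X^T;Y^T)+s\sum_{t=1}^T\E\rho(X_t,Y_t)\Big\},
\]
where the minimum is over nonanticipative reproduction distributions. Convex duality gives $R_T^{na}(D)=\sup_{s\geq0}\{J(s)-sD\}$.

\begin{lemma}\label{grid}
The supremum decreases by at most $\epsilon$ if $s$ is restricted to $0$ and the points $s_j=(\epsilon/\rho_{\max})(1+\epsilon/n)^j$, $j=0,1,\ldots$, up to the first point $s_*$ which exceeds $\log(n/\epsilon)$.
\end{lemma}
\begin{IEEEproof}
The function $J$ is concave and nondecreasing, $J(0)=0$, and $J(s)\leq\min\{s\rho_{\max},\log n\}$. Thus $J(s_0)\leq\epsilon$ and $J(s_{j+1})\leq(1+\epsilon/n)J(s_j)\leq J(s_j)+\epsilon$. It remains to consider $s>s_*$. Take a minimizer for $J(s_*)$. Let $Z_t$ be a blank if $\rho(X_t,Y_t)=0$, and otherwise a letter with zero distortion from $X_t$. By Gibbs' inequality, $H(Z_t)\leq s_*\E\rho(X_t,Y_t)+\log(1+ne^{-s_*})$. Correcting $Y_t$ by $Z_t$ gives a nonanticipative reproduction with zero distortion. Hence $J(s)\leq R_T^{na}(0)\leq J(s_*)+\epsilon$ for every $s$.
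\end{IEEEproof}

There are $\poly(\ell,1/\epsilon)$ such points, so it suffices to compute $J(s)$ at one of them.

\begin{IEEEproof}[Proof of Theorem~\ref{upper}(1)]
Let $W_t(\pi)$ be the minimum of $I(X^t;Y^t)+s\sum_{i\leq t}\E\rho(X_i,Y_i)$ when $X_1$ has law $\pi$. Then $W_0=0$ and
\begin{equation}
W_t(\pi)=\min_{P_{Y_1|X_1}}\Big\{I(X_1;Y_1)+s\E\rho(X_1,Y_1)+\E\,W_{t-1}\big(P_{X_2|Y_1}(\cdot|Y_1)\big)\Big\}.\label{dp}
\end{equation}
Indeed, $I(X^t;Y^t)\geq I(X_1;Y_1)+I(X_2^t;Y_2^t|Y_1)$, with equality if the later kernels do not use $X_1$. Moreover, given $Y_1$, the remaining process has transition matrix $P$ and satisfies (\ref{mc}).

If $\pi$, or each row of the first kernel, is changed by at most $\delta$ in total variation and the other kernels are kept, the joint law changes by at most $\delta$. By Lemma~\ref{basic}(2), $W_t(\pi)$, respectively the expression in braces, changes by at most $\delta T(4\log n+s\rho_{\max})+3h(\delta)$. This is below $\epsilon$ for some $\delta$ with $1/\delta=(n\rho_{\max}/\epsilon)^{O(1)}$. Now solve (\ref{dp}) with beliefs and kernels rounded to multiples of $1/\lceil n/\delta\rceil$. Each stage adds an error $O(\epsilon)$, so $J(s)$ is obtained within $O(\epsilon)$. There are $(n/\delta)^{O(n^2)}$ pairs of a rounded belief and a rounded kernel.
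\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{upper}(2) and (3)]
For a positive law $Q$ on ${\cal Y}^T$, put $V_{T+1}=0$ and
\begin{align*}
G_t(x,y^t)&=s\rho(x,y_t)+\sum_{x'}P(x,x')V_{t+1}(x',y^t),\\
V_t(x,y^{t-1})&=-\log\sum_{y_t}Q(y_t|y^{t-1})e^{-G_t(x,y^t)}.
\end{align*}
Let $\Phi(Q)=\E V_1(X_1)$, and let $\Pi_Q$ be the reproduction distribution with kernels $Q(y_t|y^{t-1})e^{V_t(x_t,y^{t-1})-G_t(x_t,y^t)}$. For any nonanticipative $\Pi$ with output law $Q_\Pi$, the expectation of $\sum_t(V_t-G_t)$ telescopes by (\ref{mc}). This yields
\begin{equation}
I(X^T;Y^T)+s\sum_t\E\rho(X_t,Y_t)+\mathbb{D}(Q_\Pi\|Q)=\Phi(Q)+\mathbb{D}(\Pi\|\Pi_Q),\label{ba}
\end{equation}
where the last divergence is between the joint laws. The choice $\Pi=\Pi_Q$ shows that $\Phi(Q)\geq TJ(s)$.

Start from the uniform law $Q_0$. Given $Q_k$, let $Q_k'$ be the output law of $\Pi_{Q_k}$. With $B=\lceil2n^T/\epsilon\rceil$, compute by a deterministic rule integers $w(y^T)\in(BQ_k'(y^T),BQ_k'(y^T)+2]$, and normalize them to obtain $Q_{k+1}$. Then $Q_{k+1}\geq Q_k'/(1+\epsilon)$. Let $\Pi^*$ be a minimizer for $J(s)$, with output law $Q^*$. By (\ref{ba}) and data processing,
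\[
\Phi(Q_k)-TJ(s)=\mathbb{D}(Q^*\|Q_k)-\mathbb{D}(\Pi^*\|\Pi_{Q_k})\leq\mathbb{D}(Q^*\|Q_k)-\mathbb{D}(Q^*\|Q_{k+1})+\epsilon.
\]
Since $\mathbb{D}(Q^*\|Q_0)\leq T\log n$, summing over $k<T$ shows that $\min_{k<T}\Phi(Q_k)/T$ is within $2\epsilon$ of $J(s)$.

Storing all tables takes time $n^{O(T)}\poly(\ell,1/\epsilon)$, which proves (3). For (2), note that each entry of $Q_k$ is a rational number of polynomial length. The number $\Phi(Q_k)$, and any one entry of $Q_k'$, is obtained from these entries by $O(T)$ nested sums, products, exponentials and logarithms. The recursion for $V_t$ is nonexpansive in the supremum norm, and each sum has at most $n^T$ terms, so polynomially many digits suffice. One entry of $Q_{k+1}$ can thus be evaluated depth first in polynomial space, if entries of $Q_k$ are recomputed whenever they are needed. The recursion over $k$ has depth $T$, so the total space is polynomial.
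\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Construction of the Markov Source}\label{source}

The reduction starts from a game against nature \cite{papa}. We express the rules of the game by a quadratic function of signs, and then build this function into a transition matrix.

\begin{definition}$(${\bf Game}$)$
A game consists of a power of two $N\geq2$ and a circuit of NAND gates. The inputs are a state in $\{0,1\}^q$, a coin bit and a move bit. The outputs, each given by a gate, are the next state and a win bit. Part of the state is a counter modulo $N$. For every input, the circuit increases the counter by one, and the win bit is $0$ unless the input counter is $N-1$. If the input counter is $0$, the outputs do not depend on the rest of the state.

A play consists of $N$ rounds starting from counter $0$. The coins are fair and independent, and each move may depend on the present and past coins. The {\it value} is the largest probability that the last win bit is $1$.
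\end{definition}

\begin{lemma}\label{games}
For each language in EXPTIME there is a polynomial time map from words to games, such that the value is $1$ for words in the language and at most $1/(2N)$ for all other words. For a language in PSPACE, $N$ can be taken polynomial in the length of the word.
\end{lemma}
\begin{IEEEproof}
We use two results on public-coin interactive proofs with perfect completeness and soundness error at most $1/2$. Every language in PSPACE has such a proof with a polynomial time verifier \cite{shamir}. Every language in P has such a proof with a verifier which uses polynomial time and logarithmic space \cite{gkr}. Apply the second result to an exponentially padded input. It gives, for every language in EXPTIME, a verifier with polynomial space and exponential time.

In either case let $\tau$ bound the running time of the verifier. After $k$ sequential repetitions the error is at most $2^{-k}$, and the running time can be padded to a power of two $N=\poly(k,\tau)$. Some $k=O(\log\tau)$ gives $2^{-k}\leq1/(2N)$. Let one round be one step of the verifier, and let the state be its configuration together with the counter. At counter $0$ the configuration is replaced by the initial one. Such a round is computed by a circuit that can be constructed in polynomial time.
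\end{IEEEproof}

\noi{\it Quadratic description of a round.} Fix a game. A round is described by a vector $\alpha\in\{\pm1\}^m$. Its coordinates are a reference sign $g$, a coin sign $c$, one sign for the move, one sign for each gate, state signs $u_1,\ldots,u_q$, and auxiliary signs $v_1,\ldots,v_q$. Let $\alpha'$ be the vector of the preceding round, with coordinates $g',u_l'$, and so on. Associate with any sign $\beta$ the bit
\[
[\beta]\tri(1-\beta g')/2.
\]
The pair $\xi=(\alpha,\alpha')$ then specifies the input state $([u_l'])_l$, the coin $[c]$, the move and the values of all gates. In particular it specifies a win bit.

Define a penalty $V(\xi)$ as the sum of the following terms. For each gate with input bits $b_1,b_2$ and output bit $1-b_3$, include
\[
b_1b_2-2b_1b_3-2b_2b_3+3b_3.
\]
This standard expression \cite{bh} is zero if $b_3=b_1b_2$, and a positive integer otherwise. For each $l\leq q$, let $\beta_l$ be the sign of the gate which outputs the $l$th bit of the next state, and include
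\begin{equation}
\tfrac14\,(g'+\beta_l+g-u_l-2v_l)^2.\label{transfer}
\end{equation}
This is a nonnegative integer. It vanishes for some $v_l$ if and only if exactly one of $g'+\beta_l$ and $g-u_l$ is nonzero, that is, if and only if $u_lg=\beta_lg'$. The required value is $v_l=g'$ if $[\beta_l]=0$, and $v_l=g$ otherwise. Thus $V(\xi)=0$ implies that the gates are evaluated correctly, and that the next state is stored in $(u_l)_l$ relative to the new reference sign.

Let $U(\xi)$ be the win bit minus $2V(\xi)$. Since $4[\beta_1][\beta_2]=1-\beta_1g'-\beta_2g'+\beta_1\beta_2$ for any two signs, we have $U(\xi)=U_0+\sum_{i<j}U_{ij}\xi_i\xi_j$ with coefficients in $\frac14\mathbb{Z}$. For each $i<j$ take $4|U_{ij}|$ copies of the linear form $\xi_i+\mathrm{sign}(U_{ij})\xi_j$. These forms are the rows of a matrix $C$. It has polynomially many rows, say $m'$, and
\begin{equation}
\|C\xi\|^2=\kappa+8U(\xi),\qquad\xi\in\{\pm1\}^{2m},\label{squares}
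\end{equation}
for an integer $\kappa$. A correct round without a win has $U=0$, so $\kappa\geq0$.

The next lemma shows that neither incorrect rounds nor slightly biased coins are profitable. We write $\E_k$ for conditional expectation given $\F_k$.

\begin{lemma}\label{sound}
Suppose the value is at most $1/(2N)$. Let $\alpha_1,\ldots,\alpha_K\in\{\pm1\}^m$ be adapted to a filtration $\{\F_k\}$, and let $c_k$ be the coin sign of $\alpha_k$. Then
\[
\sum_{k=2}^K\E\,U(\alpha_k,\alpha_{k-1})\leq\frac K{2N}+\frac N2\sum_{k=2}^K\E\big|\E_{k-1}c_k\big|+N.
\]
\end{lemma}
\begin{IEEEproof}
Call round $k$ faulty if $V(\alpha_k,\alpha_{k-1})\geq1$. Call a win in round $k>N$ clean if none of the rounds $k-N+1,\ldots,k$ is faulty. Charge every other win in a round $k>N$ to the last faulty round $j\leq k$. Within a stretch without faults, wins are at least $N$ rounds apart, because of the counter. So $j$ is charged at most twice, by a win in round $j$ and by one later win. The term $-2V$ pays for these charges. Hence $\sum_kU$ is at most $N$ plus the number of clean wins.

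A clean win in round $k$ ends a correctly evaluated play which starts from counter $0$ in round $k-N+1$. The coin of round $j$ is $(1-c_jg_{j-1})/2$. Given $\F_{j-1}$, its law is at total variation distance $\frac12|\E_{j-1}c_j|$ from the fair law. Along the play consider the optimal winning probability from the current state under fair coins, and replace it by zero after a fault. This quantity lies in $[0,1]$ and starts at no more than $1/(2N)$. In round $j$ its conditional expectation increases by at most $\frac12|\E_{j-1}c_j|$, whatever the move. So a clean win in round $k$ has probability at most $\frac1{2N}+\frac12\sum_{j=k-N+1}^k\E|\E_{j-1}c_j|$. Sum over $k$.
\end{IEEEproof}

\noi{\it The register chain.} Put $M\tri3m-1+m'$ and $L\tri m+m'$. The coordinates of $\mathbb{R}^M$ are called registers. Write a vector as $w=(e,a,o,p)$, with blocks of sizes $m-1,m,m,m'$. The block $a$ will hold the signs of the current round, $e$ their prediction for the next round, and $o$ those of the preceding round. The block $p$ will evaluate $C$. Let $\iota:\mathbb{R}^{m-1}\to\mathbb{R}^m$ insert a zero at the coordinate of the coin sign, and define
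\begin{equation}
A(e,a,o,p)\tri\big(0,\ \iota e,\ a/2,\ \gamma\,C(a,2o)\big),\qquad\gamma\tri\frac1{20MN^2}.\label{A}
\end{equation}
Then $A^4=0$. All absolute row and column sums of $A$ are at most $1$, and the absolute column sums outside the block $e$ are at most $5/8$.

Define a Markov chain $\{H_k\}$ on pairs $(i,z)$, where $i$ is a register and $z=\pm1$. From $(j,z)$ it moves to $(i,\mathrm{sign}(A_{ij})z)$ with probability $|A_{ij}|$. With the remaining probability it restarts: it draws $i$ with probability proportional to $1-\sum_j|A_{ij}|$, and an independent fair sign. Denote the transition matrix by $B$. The chain is irreducible. The total deficit of the rows of $|A|$ equals that of its columns, so the uniform law $\bar\pi$ is stationary. For a law $\pi$, define $\mu(\pi)\in\mathbb{R}^M$ by $\mu(\pi)(i)=\pi(i,1)-\pi(i,-1)$. Then
\begin{equation}
\mu(\pi B)=A\mu(\pi).\label{mu}
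\end{equation}

A restart gives weight $1$ to each register of $e$ and weight $1/2$ to each register of $o$, so it selects the block $e$ with probability at most $2/3$. This block is entered only by a restart. From any state, the chain is therefore outside $e$ after one step with probability at least $1/3$, and it then restarts with probability at least $3/8$. Consequently, for every signed measure $\nu$ of total mass zero,
\begin{equation}
\|\nu B^l\|_1\leq(7/8)^{\lfloor l/2\rfloor}\|\nu\|_1.\label{mix}
\end{equation}

\noi{\it The source.} Number the registers so that those of $a$ and $p$ are $1,\ldots,L$. Time is divided into frames of $L$ steps. In step $j$ of frame $k$ the source letter is
\[
X=(j,i,z,b),\qquad(i,z)=H_k,
\]
where $b=0$ if $i=j$, and $b$ is a fresh fair bit if $i\neq j$. This is a time-homogeneous irreducible Markov chain with $L(4M-2)$ letters. It is stationary when the initial position in the frame is uniform and the register chain has law $\bar\pi$. The distortion is Hamming. At position $j$, the two {\it principal letters} $(j,j,\pm1,0)$ have probability $1/(2M)$ each. Every other letter has probability at most $1/(4M)$.

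From here to the end of Section~\ref{realization}, $O(\cdot)$ hides absolute constants only, and $o(K)$ refers to a fixed instance as the number $K$ of frames tends to infinity. Define
\[
D_0\tri1-\frac{1+\theta}{2M},\qquad r(x)\tri\frac{\theta^2}{2M}\Big(1-\frac{\gamma^2}L\Big(\kappa+\frac xN\Big)\Big).
\]

\begin{theorem}$(${\bf Simulation of a Game}$)$\label{sim}
There is an absolute integer $c_1\geq1$ such that the following hold for all $0<\theta\leq1/16$.\\
{\bf(1)} If the value is at most $1/(2N)$, then $R^{na}\big(D_0+(c_1+2)\theta^2\big)\geq r(5)-O(M\theta^3)$.\\
{\bf(2)} If the value is $1$, then $R^{na}\big(D_0+c_1\theta^2\big)\leq r(8)+O(\theta^3)$.
\end{theorem}

The two parts are derived in the next two sections. The constant $c_1$ is fixed in the proof of part (2).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower Bound on Nonanticipative RDF}\label{converse}

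We first treat the quadratic problem which governs the filter near zero rate. Vectors in $\{\pm1\}^L$ are regarded as elements of $\mathbb{R}^M$ with zeros in the blocks $e$ and $o$.

\begin{lemma}\label{quad}
Suppose the value is at most $1/(2N)$. Let $\sigma_1,\ldots,\sigma_K\in\{\pm1\}^L$ be adapted to $\{\F_k\}$, put $\sigma_k=0$ for $k>K$, and define
\begin{equation}
f_k\tri(\E_k-\E_{k-1})\sum_{l=0}^3(A^{tr})^l\sigma_{k+l}.\label{f}
\end{equation}
Then $\|f_k\|_\infty\leq8$, and uniformly over all such processes,
\[
\sum_{k=1}^K\E\|f_k\|^2\leq K\Big(L+\gamma^2\Big(\kappa+\frac5N\Big)\Big)+o(K).
\]
\end{lemma}
\begin{IEEEproof}
The first bound follows from the column sums of $A$. Let $w_0=0$ and $w_k=Aw_{k-1}+f_k$. These vectors are bounded because $A^4=0$. Since $f_k$ is a martingale difference, (\ref{f}) gives $\sum_k\E\ip{\sigma_k}{w_k}=\sum_k\E\|f_k\|^2$. Hence
\begin{equation}
\sum_k\E\|f_k\|^2=\sum_k\E\big(2\ip{\sigma_k}{w_k}-\|f_k\|^2\big).\label{primal}
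\end{equation}
Write $w_k=(e_k,a_k,o_k,p_k)$, $f_k=(f_k^e,f_k^a,f_k^o,f_k^p)$ and $\sigma_k=(0,\alpha_k,0,\psi_k)$. Put $\zeta_k=(a_k,2o_k)$. By (\ref{A}),
\[
a_k=\iota f_{k-1}^e+f_k^a,\qquad o_k=\tfrac12a_{k-1}+f_k^o,\qquad p_k=\gamma C\zeta_{k-1}+f_k^p,
\]
with $f_0=0$. In each sum the two terms are orthogonal in $L^2$. Therefore
\[
\sum_k\E\|f_k\|^2\geq\sum_k\E\big(\|a_k\|^2+\|f_k^o\|^2+\|p_k\|^2-\gamma^2\|C\zeta_k\|^2\big).
\]
Insert this on the right side of (\ref{primal}) and complete the squares. With
\[
\Delta\tri\sum_k\E\big(\|a_k-\alpha_k\|^2+\|f_k^o\|^2\big),
\]
and after dropping the term $-\sum_k\E\|p_k-\psi_k\|^2$, we obtain
\begin{equation}
\sum_k\E\|f_k\|^2\leq KL-\Delta+\gamma^2\sum_k\E\|C\zeta_k\|^2.\label{complete}
\end{equation}

For $k\geq2$ let $\xi_k=(\alpha_k,\alpha_{k-1})$. Then $\zeta_k-\xi_k=(a_k-\alpha_k,\ a_{k-1}-\alpha_{k-1}+2f_k^o)$, so $\sum_{k\geq2}\E\|\zeta_k-\xi_k\|^2\leq8\Delta$. The operator norm of $C$ is at most $\sqrt{2m'}$, and $\|C\xi_k\|\leq2\sqrt{m'}$. By (\ref{squares}) and the Cauchy--Schwarz inequality,
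\[
\sum_k\E\|C\zeta_k\|^2\leq K\kappa+8\sum_{k\geq2}\E\,U(\xi_k)+16m'\sqrt{K\Delta}+16m'\Delta+o(K).
\]
By the definition of $\iota$, the coin coordinate of $a_k$ is a coordinate of $f_k^a$, so its conditional mean given $\F_{k-1}$ is zero. Thus $\sum_k\E|\E_{k-1}c_k|\leq\sum_k\E\|\alpha_k-a_k\|\leq\sqrt{K\Delta}$. Lemma~\ref{sound} gives
\[
8\sum_{k\geq2}\E\,U(\xi_k)\leq4K/N+4N\sqrt{K\Delta}+o(K).
\]
Now use $16m'\gamma^2\leq\frac12$ and $16m'+4N\leq20MN$ in (\ref{complete}). It follows that
\[
\sum_k\E\|f_k\|^2\leq K\Big(L+\gamma^2\Big(\kappa+\frac4N\Big)\Big)+20MN\gamma^2\sqrt{K\Delta}-\frac\Delta2+o(K).
\]
The two terms containing $\Delta$ add up to at most $\frac K2(20MN\gamma^2)^2=K\gamma^2/(2N^2)\leq K\gamma^2/N$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{sim}(1)]
Consider any nonanticipative reproduction of horizon $T$ with distortion at most $D_0+(c_1+2)\theta^2$. Let $I=I(X^T;Y^T)$. We use the first $K=\lfloor T/L\rfloor-1$ complete frames. Since $r(5)\leq\theta^2/L$, we may assume that $I\leq K\theta^2$.

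Let $X_{(k)},Y_{(k)}$ be the blocks of frame $k$. Let $\F_k$ be generated by the initial position in the frame and by all reproductions up to the end of frame $k$. Put $I_k=I(X_{(k)};Y_{(k)}|\F_{k-1})$. The initial position is a function of $X^T$, so the chain rule gives $\sum_kI_k\leq I$. Let $\pi_k$ be the law of $H_k$ given $\F_k$, and let $\mu_k=\mu(\pi_k)$. By (\ref{mc}), given $\F_{k-1}$ the law of $H_k$ is $\pi_k^-\tri\pi_{k-1}B$, and the bits $b$ of frame $k$ are fresh.

{\it Step 1: the filter stays near the prior.} Let $\chi_k$ be the $\ell_1$ distance between the laws of $X_{(k)}$ given $\F_k$ and given $\F_{k-1}$. Let $\eta_k$ be the $\ell_1$ distance between its law given $\F_k$ and its unconditional law. Pinsker's inequality gives $\E\chi_k^2\leq2I_k$. Also,
\[
\|\pi_k-\pi_{k-1}B\|_1\leq\chi_k,\qquad\|\pi_k-\bar\pi\|_1\leq\eta_k\leq\chi_k+\|\pi_{k-1}-\bar\pi\|_1.
\]
By (\ref{mix}), $\|\pi_k-\bar\pi\|_1\leq\sum_{l=0}^{k-1}(7/8)^{\lfloor l/2\rfloor}\chi_{k-l}+2(7/8)^{\lfloor k/2\rfloor}$. The inequalities of Minkowski and Cauchy--Schwarz yield
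\begin{equation}
\sum_k\E\eta_k^2\leq O(K\theta^2)+o(K),\qquad\sum_k\E\eta_k\leq O(K\theta)+o(K).\label{eta}
\end{equation}

{\it Step 2: reduction to principal letters.} If the reproduction in step $j$ of frame $k$ is $(j,j,z,0)$, put $\sigma_k(j)=z$. Otherwise put $\sigma_k(j)=1$. In the second case, the posterior probability of the reproduced letter given $\F_k$ exceeds that of $(j,j,1,0)$ by at most $\eta_k-\frac1{4M}\leq M\eta_k^2$. The posterior probability of $(j,j,z,0)$ is
\[
\pi_k(j,z)=\tfrac12\big(\pi_k(j,1)+\pi_k(j,-1)\big)+\tfrac12z\,\mu_k(j),
\]
and the first term has mean $1/(2M)$. So the expected number of correct reproductions in frame $k$ is at most
\begin{equation}
\frac L{2M}+\frac12\E\ip{\sigma_k}{\mu_k}+LM\,\E\eta_k^2.\label{correct}
\end{equation}
The fidelity constraint and (\ref{eta}) now imply
\begin{equation}
\sum_k\E\ip{\sigma_k}{\mu_k}\geq\frac{KL\theta}M-O(KLM\theta^2)-o(K).\label{need}
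\end{equation}

{\it Step 3: the information required.} By (\ref{mu}), $d_k\tri\mu_k-A\mu_{k-1}$ is a martingale difference. With $f_k$ as in (\ref{f}),
\begin{equation}
\sum_k\E\ip{\sigma_k}{\mu_k}=\sum_k\E\ip{f_k}{d_k}+o(K).\label{adjoint}
\end{equation}
Fix a realization of $\F_k$ and let $\varphi(i,z)=zf_k(i)$, so that $|\varphi|\leq8$. Write $\pi(\varphi)$ for the mean of $\varphi$ under $\pi$. Then $\ip{f_k}{d_k}=\pi_k(\varphi)-\pi_k^-(\varphi)$. The variational formula for the divergence and a Taylor expansion give
\begin{align*}
\theta\ip{f_k}{d_k}&\leq\mathbb{D}(\pi_k\|\pi_k^-)+\log\pi_k^-\big(e^{\theta(\varphi-\pi_k^-(\varphi))}\big)\\
&\leq\mathbb{D}(\pi_k\|\pi_k^-)+\frac{\theta^2}2\pi_k^-(\varphi^2)+O(\theta^3).
\end{align*}
Here $\pi_k^-(\varphi^2)\leq\|f_k\|^2/M+64\|\pi_{k-1}-\bar\pi\|_1$ and $\E\,\mathbb{D}(\pi_k\|\pi_k^-)\leq I_k$. Take expectations, sum over $k$, and use (\ref{eta}). This gives
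\[
\theta\sum_k\E\ip{f_k}{d_k}\leq I+\frac{\theta^2}{2M}\sum_k\E\|f_k\|^2+O(K\theta^3)+o(K).
\]
Together with (\ref{need}), (\ref{adjoint}) and Lemma~\ref{quad}, we obtain
\[
I\geq\frac{KL\theta^2}M-\frac{K\theta^2}{2M}\Big(L+\gamma^2\Big(\kappa+\frac5N\Big)\Big)-O(KLM\theta^3)-o(K).
\]
The first two terms equal $KL\,r(5)$. Divide by $T$ and let $T\to\infty$.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Realization of a Winning Strategy}\label{realization}

Suppose now that the value is $1$, and fix a strategy which always wins. We construct a reference law for the reproduction, tilt it slightly toward the source, and evaluate the resulting filter.

\begin{IEEEproof}[Proof of Theorem~\ref{sim}(2)]
{\it The reference law.} Play the game repeatedly with fair coins, one round per frame. Draw fair reference signs $g_0,g_1,\ldots$, independent of each other and of the play. Let $\alpha_k$ encode round $k$ with zero penalty. Thus its coin, move and gates are written relative to $g_{k-1}$, and its state signs relative to $g_k$. Put $\alpha_0=\alpha_{-1}=0$. Given all these variables, let the coordinates of the vectors $\psi_k\in\{\pm1\}^{m'}$ be independent, with mean vectors $\gamma C(\alpha_{k-1},\alpha_{k-2})$. This is possible because the entries of these vectors are at most $2\gamma$ in absolute value. Let $Q$ be the law of the process $\sigma_k=(0,\alpha_k,0,\psi_k)$.

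Each coordinate of $\alpha_{k+1}$ is $\pm g_k$ or $\pm g_{k+1}$, and the play alone determines which. For the auxiliary signs this was noted after (\ref{transfer}). The signs $g_k,g_{k+1}$ are independent of the play and of $\sigma^{k-1}$, taken together. Moreover, the coin of round $k+1$ is fair given $(\sigma^k,g_k)$. Hence
\begin{equation}
\E_Q[\alpha_{k+1}|\sigma^{k-1}]=0,\qquad\E_Q[c_{k+1}|\sigma^k]=0,\label{fair}
\end{equation}
and likewise $\E_Q\alpha_1=0$. The second identity allows us to define $e_k$ by $\iota e_k=\E_Q[\alpha_{k+1}|\sigma^k]$. Set $w_0=0$ and
\[
w_k\tri(e_k,\ \alpha_k,\ \alpha_{k-1}/2,\ \psi_k),\qquad\delta_k\tri w_k-Aw_{k-1}.
\]
Then $\delta_k$ is a function of $\sigma^k$, and $\|\delta_k\|_\infty\leq2$. By (\ref{fair}) and the choice of $\psi_k$, $\E_Q[\delta_k|\sigma^{k-1}]=0$. On every path in the support of $Q$ and for $k\geq2$, (\ref{A}) and (\ref{squares}) give
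\begin{equation}
\ip{\sigma_k}{w_k}=L,\qquad\|w_k\|^2-\|Aw_k\|^2=L-\gamma^2\big(\kappa+8\cdot1\{N\text{ divides }k\}\big).\label{path}
\end{equation}

{\it The sensor.} In the first step of frame $k$, observe $H_k=(i,z)$ and draw $\sigma_k$ from
\begin{equation}
Q(\sigma_k|\sigma^{k-1})\big(1+\theta z\,\delta_k(i)\big).\label{sensor}
\end{equation}
This is a probability distribution with the same support as $Q(\cdot|\sigma^{k-1})$. In step $j$ of the frame reproduce $(j,j,\sigma_k(j),0)$. In an initial incomplete frame reproduce $(j,j,1,0)$. The reproduction is nonanticipative. All expectations below refer to the joint law which it induces.

{\it The filter.} Let $\pi_k$ be the law of $H_k$ given $\sigma^k$, with $\pi_0=\bar\pi$. Put $\pi_k^-=\pi_{k-1}B$ and $\varphi_k(i,z)=z\delta_k(i)$. Bayes' rule reads
\[
\frac{\pi_k}{\pi_k^-}=\frac{1+\theta\varphi_k}{1+\theta\pi_k^-(\varphi_k)}.
\]
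Hence $\|\pi_k-\pi_k^-\|_1=O(\theta)$, and (\ref{mix}) gives $\|\pi_k^--\bar\pi\|_1=O(\theta)$, uniformly in $k$ and in the path. Since $\bar\pi(\varphi_k)=0$, we have $\pi_k^-(\varphi_k)=O(\theta)$, and so $\pi_k/\pi_k^-=1+\theta\varphi_k+O(\theta^2)$. With $\mu_k=\mu(\pi_k)$, it follows that
\begin{equation}
\Big\|\mu_k-A\mu_{k-1}-\frac\theta M\delta_k\Big\|_1=O(\theta^2),\qquad\mathbb{D}(\pi_k\|\pi_k^-)=\frac{\theta^2}{2M}\|\delta_k\|^2+O(\theta^3).\label{local}
\end{equation}

{\it Distortion.} The matrix $A$ does not increase the $\ell_1$ norm, and $A^4=0$. So (\ref{local}) implies $\|\mu_k-\theta w_k/M\|_1=O(\theta^2)$. Only principal letters are used, so the first two terms of (\ref{correct}) give the expected number of correct reproductions exactly. By (\ref{path}) this number is $L(1+\theta)/(2M)+O(\theta^2)$ per frame. For a suitable absolute integer $c_1$ and all large $T$, the distortion is therefore at most $D_0+c_1\theta^2$.

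{\it Rate.} Given $\sigma^{k-1}$, the vector $\sigma_k$ depends on the source only through $H_k$. Including the initial position in the frame, the information over $K$ frames is thus at most $\log L+\sum_k\E\,\mathbb{D}(\pi_k\|\pi_k^-)$. Next,
\[
\|\delta_k\|^2=\|w_k\|^2-\|Aw_{k-1}\|^2-2\ip{Aw_{k-1}}{\delta_k}.
\]
By (\ref{sensor}), the law of $\sigma_k$ given $\sigma^{k-1}$ has density $1+\theta\pi_k^-(\varphi_k)=1+O(\theta^2)$ with respect to $Q(\cdot|\sigma^{k-1})$. So the last term has mean $O(M\theta^2)$. Summing over $k$ and using (\ref{path}),
\[
\sum_k\E\|\delta_k\|^2=K\Big(L-\gamma^2\Big(\kappa+\frac8N\Big)\Big)+O(KM\theta^2)+o(K).
\]
By (\ref{local}), the information per source letter is asymptotically at most $r(8)+O(\theta^3)$.
\end{IEEEproof}

It remains to make the transition matrix positive and to choose $\theta$.

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
Membership in EXPTIME and in PSPACE follows from parts (1) and (2) of Theorem~\ref{upper}, applied with accuracy $\epsilon/2$. For hardness, take the game of Lemma~\ref{games}. Let $P$ be the transition matrix of the source of Section~\ref{source}, and let $\nu$ be its stationary law, which is explicit and positive. With a large absolute integer $c_2$, put
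\[
\theta=\frac{\gamma^2}{c_2M^3N},\qquad T=\frac n{\theta^3},\qquad\lambda=\frac1{T^2},\qquad\tilde P(x,x')=(1-\lambda)P(x,x')+\lambda\nu(x').
\]
The matrix $\tilde P$ is positive and has the same stationary law. Denote its nonanticipative RDF by $\tilde R^{na}$.

The two laws of $X^T$ are within $\lambda T=1/T$ in total variation. The same holds for the joint laws, when one reproduction distribution is applied to both sources. Since $1/T\leq\theta^2$ and $(\log n)/T\leq\theta^3$, the two parts of Lemma~\ref{basic} give, for every $D\geq0$,
\[
\tilde R^{na}(D+\theta^2)\leq R^{na}(D)+O(\theta^3),\qquad R^{na}(D+\theta^2)\leq\tilde R^{na}(D)+O(\theta^3).
\]
Let $D=D_0+(c_1+1)\theta^2$. By Theorem~\ref{sim}, $\tilde R^{na}(D)\leq r(8)+O(\theta^3)$ for words in the language, and $\tilde R^{na}(D)\geq r(5)-O(M\theta^3)$ for all other words. Put
\[
\epsilon=\frac{\theta^2\gamma^2}{2MNL},\qquad r=\frac{r(5)+r(8)}2.
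\]
Then $r(5)-r(8)=3\epsilon$ and $M\theta^3/\epsilon\leq2/c_2$. For $c_2$ large enough, both error terms are at most $\epsilon/2$. So $\tilde R^{na}(D)\leq r-\epsilon$ in the first case, and $\tilde R^{na}(D)\geq r+\epsilon$ in the second.

The alphabet has polynomial size. The integer $1/\epsilon$, and all numerators and denominators in the instance, are bounded by a polynomial in $M$ and $N$. In the EXPTIME case they can be written in binary in polynomial time. In the PSPACE case $N$ is polynomial, so $1/\epsilon$ can be written in unary.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Example: Fixed Accuracy}\label{example}

The sources above have a small rate, so they give no information about a fixed accuracy. This section proves Theorem~\ref{eth} by a different example. It combines polynomial fingerprints \cite{lipton} with a set that has little overlap with its translates, an idea also used for manipulation detection in \cite{amd}. The notation is independent of Sections~\ref{source}--\ref{realization}.

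By the sparsification lemma \cite{ipz}, the Exponential Time Hypothesis implies that, for some $\delta>0$, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{\delta m})$. Fix $\epsilon\in(0,1)$, which may be assumed rational at the cost of a factor of two in $c$, and take such a formula with $m$ large. Divide the clauses into $\Lambda=\lceil m/b\rceil\geq2$ blocks of at most $b=\lceil\sqrt{8\epsilon m}\rceil$ clauses. Put $K=3m\,2^{b+1}$, and let $q$ be a prime in $[K/2,K]$.

\noi{\it A weighted automaton.} Assign a bit $z_j$ to each of the $3m$ occurrences of variables. These bits are consistent if and only if they satisfy fewer than $3m$ equations $z_{j(e)}=z_{j'(e)}$, $e=1,2,\ldots$, one for each pair of consecutive occurrences of a variable. Over $\mathbb{F}_q$ define
\[
\Psi(x)=\sum_ex^{e-1}\big(z_{j(e)}-z_{j'(e)}\big)=\sum_{t=1}^\Lambda\Psi_t(x),
\]
where $\Psi_t$ collects the terms in the bits of block $t$. If the bits are consistent, $\Psi$ is zero. Otherwise it has fewer than $3m$ roots.

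A label $a$ consists of an index $t$ and a choice of the bits of block $t$ which satisfies all clauses of that block. The states of the automaton are a state $\ast$ and the triples $(t,x,y)$, with $1\leq t<\Lambda$ and $x,y\in\mathbb{F}_q$. Let $d$ be their number. The matrix $N_a$ of a label with index $t$ has the following nonzero entries:
\begin{itemize}
\item for $t=1$, weight $1/(3m)$ from $\ast$ to $(1,x,\Psi_1(x))$, for every $x$;
\item for $1<t<\Lambda$, weight $1$ from $(t-1,x,y)$ to $(t,x,y+\Psi_t(x))$;
\item for $t=\Lambda$, weight $1$ from $(\Lambda-1,x,y)$ to $\ast$, provided that $y+\Psi_\Lambda(x)=0$.
\end{itemize}
Suppose the formula is unsatisfiable. Then every complete cycle of labels is inconsistent, and has total weight at most $1$. A nonzero product of the matrices consists of an initial part without index $1$, complete cycles, and an incomplete final cycle. Hence all its row sums are at most $q/(3m)\leq K$.

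\noi{\it Source and distortion.} Let $p$ be a prime with $dK\leq p\leq2dK$, and let $G=\mathbb{Z}_p^2$. Identify the pairs $(u,i)$, where $u$ is a state and $1\leq i\leq K$, with distinct points of the parabola $\{(j,j^2)\}\subset G$. For each nonzero $g\in G$, at most one point $v$ of the parabola has $v+g$ on the parabola.

Let $S_0,S_1,\ldots$ be independent and uniform on $G$. The source is $X_t=(S_{t-1},S_t)$. A reproduction letter is a triple $(k,a,k')$, with $k,k'\in G$ and a label $a$. Its distortion is $0$ if
\begin{equation}
S_{t-1}-k=(u,i)\quad\text{and}\quad S_t-k'=(u',i')\quad\text{with}\quad i'\leq KN_a(u,u'),\label{allowed}
\end{equation}
and it is $1$ otherwise. Assumption~\ref{standing} holds, and $\log n=O(b+\log m)=O(b)$ for large $m$.

\noi{\it Unsatisfiable formulas.} Fix a sequence $(k_t,a_t,k_t')$, $t\leq T$, and count the sequences $S_0,\ldots,S_T$ at zero distortion from it. Call $t<T$ a cut if $k_t'\neq k_{t+1}$. At a cut both $S_t-k_t'$ and $S_t-k_{t+1}$ lie on the parabola, so there is at most one choice for $S_t$. There are at most $dK$ choices for $S_0$. If there are $J$ cuts, the other $T-J$ symbols form $J+1$ runs, some of which may be empty. Given the preceding symbol, the number of choices for a run of length $l$ is at most $K^l$ times a row sum of a product of the $N_a$. This is at most $K^{l+1}$. The total count is therefore at most $dK^{T+2}$. At zero distortion, $I(X^T;Y^T)\geq(T+1)\log|G|-\log(dK^{T+2})$, and so
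\begin{equation}
R^{na}(0)\geq\log(|G|/K).\label{unsat}
\end{equation}

\noi{\it Satisfiable formulas.} Let $a_1,a_2,\ldots$ repeat periodically the labels of a satisfying assignment. Independently of the source, generate $\xi_0=(\ast,1),\xi_1,\ldots$ as follows. If $\xi_{t-1}=(u,i)$, choose $\xi_t$ uniformly among the pairs $(u',i')$ with $i'\leq KN_{a_t}(u,u')$. There are $Kq/(3m)\geq K2^b$ choices in the first step of a cycle, and $K$ choices in every other step. Define
\[
Y_t=(S_{t-1}-\xi_{t-1},\ a_t,\ S_t-\xi_t).
\]
This reproduction is nonanticipative and satisfies (\ref{allowed}). It is the output of an additive noise channel with uniform input, so $I(X^T;Y^T)=(T+1)\log|G|-H(\xi_1,\ldots,\xi_T)$. Therefore
\begin{equation}
R^{na}(0)\leq\log(|G|/K)-\frac{b\log2}\Lambda.\label{sat}
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{eth}]
Since $\Lambda\leq2m/b$, the bounds (\ref{unsat}) and (\ref{sat}) differ by at least $b^2\log2/(2m)\geq4\epsilon\log2>2\epsilon$. An approximation of $R^{na}(0)$ within $\epsilon$ thus decides satisfiability. The instance is constructed in time $2^{O(b)}=2^{o(m)}$. An algorithm with running time $n^{c\log n/\epsilon}\poly(\ell)$ would decide satisfiability in time $2^{O(cb^2/\epsilon)+o(m)}=2^{O(cm)}$, where the implied constant does not depend on $\epsilon$. For a sufficiently small absolute $c$, this contradicts the choice of $\delta$.
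\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
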